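# Differential Privacy after Exact Releases: A Pufferfish Equivalence for All Count Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we determine what a privacy mechanism must do to limit the inferences of attackers who already know some statistics of the data. Kifer and Machanavajjhala proved that differential privacy is equivalent to Pufferfish privacy when records are independent, and they extended the equivalence to data with one published histogram. We prove that it survives the exact release of *any* collection of counts or sums, however they overlap. The privacy parameter is unchanged, and neighbors become the minimally different databases consistent with the release. The theorem also covers ranges, noisy answers, aggregate secrets, and $(\epsilon,\delta)$ guarantees.

As a consequence, the sufficiency conjecture for Blowfish privacy is true for all count constraints with full-domain secrets. We show that it can fail for other secrets. We also find the exact Bayesian guarantee of ordinary differential privacy after $m$ counts are published. Its parameter grows by a worst-case factor of $m^{(1/2+o(1))m}$, regardless of the population size.

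**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Statistical Databases

**General Terms:** Theory

**Keywords:** differential privacy, Pufferfish, induced neighbors, invariants

## 1. INTRODUCTION

A differentially private release is rarely the only thing the public knows about a dataset. Statistical agencies publish some totals exactly, companies report figures under contract, and older tables stay in circulation. Such numbers correlate the records: once a total is fixed, a change to one record must be offset by changes to others.

This matters because the Bayesian guarantee of differential privacy [5] rests on independence. Kifer and Machanavajjhala [15, Theorem 6.1] showed that an algorithm is $\epsilon$-differentially private exactly when it changes the odds of each membership secret by a factor of at most $e^\epsilon$, for every attacker who regards the records as independent.

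For constrained data they proposed *induced neighbors privacy* [14], which compares databases that satisfy the constraint and differ minimally. They showed that this condition is necessary for the Bayesian guarantee, sufficient for a histogram with disjoint bins, and insufficient for some other constraints [15, Theorems 9.1 and 9.2, Example 9.2]. He, Machanavajjhala and Ding [12] proved necessity for their extension, Blowfish privacy, and conjectured sufficiency. To our knowledge the question has remained open for overlapping counts, even for the row and column totals of a table.

For independent records, the databases on the two sides of a secret can simply be paired off. With overlapping counts there are many ways to offset a change. They have different probabilities, and which of them are available depends on the database. One must show that all the probability on one side of the secret can nevertheless be carried to the other side in a single step between neighbors. We prove that this is always possible.

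Our contributions are the following:

- An equivalence between Pufferfish privacy and a neighbor-based definition for arbitrary additive statistics and additive secrets (Theorem 5.1). Theorem 6.1 of [15] is the case of no statistics, and its histogram theorem is the case of disjoint counts.
- A characterization of all further attackers who can be admitted without changing the definition (Theorem 5.2).
- A proof of the Blowfish conjecture for count constraints with full-domain secrets, and a counterexample for other secrets (Section 6).
- The exact guarantee of ordinary differential privacy after prior releases, with bounds that do not depend on the population size (Theorems 7.1 and 7.2).
- Linear composition and exact Laplace calibration for all of these definitions (Section 8).

Section 2 fixes notation, and Section 3 describes the attackers and the neighbor relation. Section 4 reviews related work. Section 5 states the equivalence, and Sections 6 through 8 apply it. The longer proofs are in the appendices.

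## 2. NOTATION AND TERMINOLOGY

The population consists of individuals $1,\dots,N$. Tuples come from a domain $\mathcal T$, and the symbol $\bot$ marks an absent individual. A database is a vector $D=(D_1,\dots,D_N)$ in $\mathcal I=(\mathcal T\cup\{\bot\})^N$. Unless we say otherwise, $\mathcal T$ is any measurable space with measurable singletons, and all sets and functions are measurable.

We write $\rho(D,D')$ for the number of insertions and deletions needed to turn $D$ into $D'$, so that changing a tuple's value costs 2. An algorithm $\mathfrak M$ is *$\epsilon$-differentially private* if $P(\mathfrak M(D)\in O)\le e^\epsilon P(\mathfrak M(D')\in O)$ for every set of outputs $O$ whenever $\rho(D,D')=1$.

An attacker is described by a distribution $\theta$ for the unknown database $\mathfrak{Data}$. A *discriminative pair* $(s,s')$ consists of two mutually exclusive statements about $\mathfrak{Data}$.

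**Definition 2.1 (Pufferfish privacy [15]).** *Let $\mathbb S_{\rm pairs}$ be a set of discriminative pairs and $\mathbb D$ a set of distributions. An algorithm $\mathfrak M$ satisfies $(\epsilon,\delta)$-Pufferfish$(\mathbb S_{\rm pairs},\mathbb D)$ if*
$$P(\mathfrak M(\mathfrak{Data})\in O\mid s,\theta)\le e^\epsilon P(\mathfrak M(\mathfrak{Data})\in O\mid s',\theta)+\delta,\tag{1}$$
*and likewise with $s$ and $s'$ exchanged, for all $O$, all $(s,s')\in\mathbb S_{\rm pairs}$, and all $\theta\in\mathbb D$ that give both statements positive probability.*

The original definition has $\delta=0$, in which case we omit $\delta$. It then says that the output changes the attacker's odds of $s$ against $s'$ by a factor of at most $e^\epsilon$. Table 1 lists the symbols introduced later.

| Symbol | Meaning |
|---|---|
| $q_1,\dots,q_m$ | Statistics that the attacker has information about |
| $\mathcal Q$ | A knowledge model |
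| $\mathcal I_{\mathcal Q}$ | The databases consistent with $\mathcal Q$ |
| $\mathbb D_{\mathcal Q}$ | The attackers allowed by $\mathcal Q$ |
| $D\sim D'$ | $D$ and $D'$ are neighbors |
| $\kappa$ | The largest distance between neighbors |

**Table 1: Notation**

## 3. ADDITIVE KNOWLEDGE

A statistic $q:\mathcal I\to\mathbb R^p$ is *additive* if $q(D)=\sum_j g_j(D_j)$ for some functions $g_j$. It is a *count* if each $g_j$ takes values in $\{0,1\}$ and $g_j(\bot)=0$. Marginal tables, range counts and weighted sums are all additive.

### 3.1 Attackers and Secrets

**Definition 3.1 (Knowledge model).** *A knowledge model $\mathcal Q$ consists of additive statistics $q_1,\dots,q_m$ and sets $C_1,\dots,C_m$ in which they are publicly known to lie. Each statistic is marked either* convex *or* unrestricted, *and $C_k$ must be convex in the first case. We put $\mathcal I_{\mathcal Q}=\{D: q_k(D)\in C_k\text{ for all }k\}$.*

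*The set $\mathbb D_{\mathcal Q}$ consists of all distributions of the form*
$$\theta(dD)=\frac1Z\prod_{k=1}^m\lambda_k(q_k(D))\prod_{j=1}^N f_j(dD_j),\qquad 0<Z<\infty.\tag{2}$$
*Here each $f_j$ is any distribution on $\mathcal T\cup\{\bot\}$. Each $\lambda_k$ is a nonnegative function that vanishes outside $C_k$, and it must be log-concave if $q_k$ is marked convex.*

The $f_j$ express what the attacker knows about each person, and the $\lambda_k$ express what the attacker has learned about the statistics. Pufferfish privacy for $\mathbb D_{\mathcal Q}$ limits what a new release adds to this knowledge.

**Example 3.1 (Exact releases).** If every $C_k$ is a single point, the marking is irrelevant. Then $\mathbb D_{\mathcal Q}$ is the set of product distributions conditioned on the published values, as in [15, Equation 17] and [12, Theorem 4.5]. For $m=0$ it is the set of all product distributions.

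**Example 3.2 (Ranges and noisy answers).** Indicators of intervals are log-concave, as are Laplace and Gaussian likelihoods. Convex statistics therefore cover earlier releases that were rounded, top-coded or perturbed in these ways.

**Example 3.3 (Arbitrary releases).** Let $\mathcal T$ be finite and mark the full histogram unrestricted. The attacker may then have seen the output of any algorithm that ignores identities. If the unrestricted statistic is instead the vector of all indicators $\mathbf 1[D_j=t]$, with no public restriction, then $\mathbb D_{\mathcal Q}$ contains every distribution.

**Definition 3.2 (Additive pair).** *A discriminative pair is additive if it has the form ("$q_0(\mathfrak{Data})=a$", "$q_0(\mathfrak{Data})=b$") for an additive statistic $q_0$ and values $a\ne b$.*

Every pair about one individual is additive. For "$\mathfrak{Data}_i\in A$" against "$\mathfrak{Data}_i\in B$", take $q_0(D)=\mathbf 1[D_i\in B]-\mathbf 1[D_i\in A]$, $a=-1$ and $b=1$. We call ("$\mathfrak{Data}_i=t$", "$\mathfrak{Data}_i=\bot$") a *membership pair*. The *full-domain pairs* compare any two distinct elements of $\mathcal T\cup\{\bot\}$ for one individual. Aggregate secrets, such as two possible values of total sales, are additive as well.

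### 3.2 Neighbors

Let $[\alpha,\beta]_k$ denote the line segment from $\alpha$ to $\beta$ if $q_k$ is marked convex, and the set $\{\alpha,\beta\}$ if it is marked unrestricted.

**Definition 3.3 (Neighbors).** *A database $E$ lies* between *$D$ and $D'$ if*
$$E_j\in\{D_j,D'_j\}\ \text{ for all }j,\qquad q_k(E)\in[q_k(D),q_k(D')]_k\ \text{ for }k=1,\dots,m.$$
*Databases $D,D'\in\mathcal I_{\mathcal Q}$ are* neighbors for $(s,s')$ *if $D$ satisfies $s$, $D'$ satisfies $s'$, and no other database between them satisfies $s$ or $s'$. We write $D\sim D'$ if they are neighbors, in either order, for some pair in $\mathbb S_{\rm pairs}$.*

**Definition 3.4 (Neighbor privacy).** *$\mathfrak M$ satisfies $(\epsilon,\delta)$-neighbor privacy if $P(\mathfrak M(D)\in O)\le e^\epsilon P(\mathfrak M(D')\in O)+\delta$ for all $O$ and all $D\sim D'$.*

For a pair about one individual, every database between $D$ and $D'$ satisfies $s$ or $s'$. With exact releases, the neighbor condition then says that no proper nonempty subset of the changed records preserves the published values. These are the induced neighbors of [14, 15], with the replacement of a person's record treated as one indivisible change.

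This convention makes no difference when everyone is known to be present, but it is needed otherwise. Suppose each of two values $t,t'$ is known to occur exactly once. An attacker may have narrowed the possibilities to $(t,t',\bot)$ and $(\bot,t,t')$, so these must be neighbors. Splitting the second person's change into a deletion and an insertion would put $(t,\bot,t')$ between them.

**Example 3.4 (One count).** Let $\mathcal T$ have one element, let $q_1$ be the number of records, and use membership pairs. If $q_1$ is published exactly, neighbors differ by exchanging one person for another. If $q_1$ is convex and $C_1=\mathbb R$, single insertions also give neighbors. If it is unrestricted and $C_1=\mathbb R$, so does any nonempty set of insertions.

## 4. RELATED WORK

### 4.1 Relation to Privacy under Constraints

The closest results are the equivalences in [15] and the necessity theorem in [12], described in the introduction. The easy direction of our main theorem follows their method of concentrating a prior on two databases. The sufficiency argument in [15] is written out for a single count, where a change can be offset by one other record. The new part of our theorem is sufficiency for arbitrary additive knowledge.

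Subspace differential privacy [8] and semi-differential privacy [4] also address exact releases, through indistinguishability conditions. Section 7 compares our bound with the adjacency radius of [4]. Hehir et al. [13] note that any pure neighbor-based definition becomes a Pufferfish definition if entire databases serve as the secrets. Our equivalence keeps the secrets about individuals.

Ghosh and Kleinberg [9] bound the Bayesian leakage of differential privacy for positively affiliated priors and for weakly dependent priors. A prior conditioned on exact counts generally belongs to neither class. Song et al. [18] use couplings of conditional distributions to calibrate noise, and Bai et al. [3] obtain composable Pufferfish mechanisms from influence curves. Both approaches require quantities computed from the priors. Our condition mentions no prior.

### 4.2 Relation to Other Work

For binary records with a fixed total, the coupling in Section 5 is known from the theory of negative dependence, where it is called stochastic covering [6, 16]. The minimal changes in our proof are versions of Graver's test vectors [10]. Our upper bound on their size is a standard integer programming argument [17].

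Exchanging coordinates between two independent samples is a standard device for correlation inequalities. The finite inequality we reach in this way is of the type initiated by Ahlswede and Daykin [1]. Our use of products of two functions, and of a move that depends only on a difference, follows Halikias, Klartag and Slomka [11, Section 2]. Their theorems need a monotonicity or exclusion property that we do not have, so Appendix A proves the required estimate directly.

## 5. PUFFERFISH ANALYSIS OF NEIGHBOR PRIVACY

We can now state the main result.

**Theorem 5.1.** *Let $\mathcal Q$ be any knowledge model, let $\mathbb S_{\rm pairs}$ be any set of additive pairs, and let $\epsilon,\delta\ge0$. An algorithm satisfies $(\epsilon,\delta)$-Pufferfish$(\mathbb S_{\rm pairs},\mathbb D_{\mathcal Q})$ if and only if it satisfies $(\epsilon,\delta)$-neighbor privacy.*

The proof is in Appendix A. Three results of [15] are special cases.

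- With no statistics and membership pairs, neighbors differ by one insertion or deletion. This is the characterization of differential privacy in [15, Theorem 6.1].
- With exact disjoint counts and full-domain pairs, we obtain [15, Theorem 9.2] and its converse, under the convention of Section 3.2.
- With the last model of Example 3.3 and full-domain pairs, any two distinct databases are neighbors. This is the conclusion of [15, Theorem 3.1] on privacy without assumptions, for finite domains.

The new cases include several marginals of one table, overlapping range counts, and the degree sequence of a graph whose edges are the records.

We next ask which other attackers are covered by the same condition.

**Theorem 5.2.** *In the setting of Theorem 5.1, let $\mathcal T$ be finite, let $\epsilon>0$, and let $\theta$ be any distribution on $\mathcal I_{\mathcal Q}$. The following are equivalent.*

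*(a) Adding $\theta$ to $\mathbb D_{\mathcal Q}$ does not change $\epsilon$-Pufferfish$(\mathbb S_{\rm pairs},\mathbb D_{\mathcal Q})$.*

*(b) For every $(s,s')\in\mathbb S_{\rm pairs}$ whose statements both have positive probability, there are jointly distributed databases $X$ and $X'$, with laws $\theta(\cdot\mid s)$ and $\theta(\cdot\mid s')$, that are neighbors with probability one.*

The proof, in Appendix B, adapts the construction behind [15, Theorem 6.2]. With no statistics and membership pairs, (b) says that the other records have the same law under $s$ and $s'$, which is the independence condition of that theorem.

Since (a) is trivial for $\theta\in\mathbb D_{\mathcal Q}$, every distribution (2) on a finite domain has the coupling in (b). By averaging over this coupling, a bound on any jointly convex divergence between the outputs on neighbors passes to the outputs conditioned on $s$ and $s'$.

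## 6. THE BLOWFISH CONJECTURE

In Blowfish privacy [12], every individual is present, and a graph $G$ on $\mathcal T$ lists the pairs of values to be protected. Let $T(D,D')$ be the set of triples $(j,D_j,D'_j)$ for which $\{D_j,D'_j\}$ is an edge of $G$. Two databases that satisfy the constraints are *Blowfish neighbors* if $T(D,D')$ is minimal among the nonempty sets $T(D,E)$ with $E\in\mathcal I_{\mathcal Q}$. Ties are resolved by minimality of the set of all changes. Blowfish privacy requires $e^\epsilon$-indistinguishability of these neighbors.

The conjecture stated after [12, Theorem 4.5] is that this implies Pufferfish privacy for product distributions conditioned on the constraints. Some restriction on the constraints is needed, by [15, Example 9.2]. The constraints studied in [12] are counts and marginals.

**Corollary 6.1.** *If $G$ is complete, then for any set of count or marginal constraints, Blowfish privacy is equivalent to Pufferfish privacy with the same $\epsilon$.*

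*Proof.* Include the exact count stating that all $N$ individuals are present. For complete $G$, the set $T(D,E)$ lists every change, so there are no ties. For $E\in\mathcal I_{\mathcal Q}$, we have $\emptyset\ne T(D,E)\subsetneq T(D,D')$ exactly when $E$ lies between $D$ and $D'$ and differs from both. Blowfish neighbors are therefore those of Definition 3.3, and Theorem 5.1 applies. □

For other graphs the conjecture can fail, even with a single histogram.

**Example 6.1.** Let $N=3$, let each of the values $1,2,3$ be known to occur once, and let $\{1,2\}$ be the only edge of $G$. The possible databases are permutations. By symmetry, consider $D=(1,2,3)$.

Exchanging the value 3 with another value gives $T=\emptyset$. Exchanging 1 and 2 gives a set $T$ that is not minimal, because $(2,3,1)$ gives a smaller nonempty one. Hence Blowfish neighbors have the same parity, and publishing the parity satisfies Blowfish privacy for every $\epsilon$. An attacker who knows that the third person has value 3 then learns the other two values.

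Theorem 5.1 supplies the correct neighbor relation for every $G$. In this example it includes the pair $(1,2,3)$, $(2,1,3)$.

## 7. ORDINARY DIFFERENTIAL PRIVACY AFTER PRIOR RELEASES

A curator will often run a standard differentially private algorithm without adapting it to earlier releases. Let
$$\kappa=\max\{\rho(D,D'): D\sim D'\},$$
with $\kappa=0$ if there are no neighbors.

**Theorem 7.1.** *In the setting of Theorem 5.1, let $\epsilon>0$. Every $\epsilon$-differentially private algorithm satisfies $\kappa\epsilon$-Pufferfish$(\mathbb S_{\rm pairs},\mathbb D_{\mathcal Q})$, and no smaller parameter is valid for all such algorithms.*

Group privacy alone gives the factor $2N$. The next result shows that the true factor is bounded in terms of the number of published counts.

**Theorem 7.2.** *Let $\mathbb S_{\rm pairs}$ be the full-domain pairs.*

*(a) If $\mathcal Q$ consists of $m\ge1$ counts, each exact or marked convex, then*
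$$\kappa\le 2\cdot3^m(m+1)\,m^{m/2}$$
*for every $N$ and $\mathcal T$. There are systems of $m$ exact counts with $\kappa\ge m^{(1/2-o(1))m}$.*

*(b) If $\mathcal Q$ is an exact histogram whose $k\ge2$ bins partition $\mathcal T$, then $\kappa\le2k$. Equality holds when every bin is occupied.*

*(c) For each $L\ge2$ there are two exact histograms, with at most $3L$ bins each, that together have $\kappa\ge6(2^L-1)$.*

Both theorems are proved in Appendix C.

A second histogram can thus raise the loss from linear to exponential in the number of bins. This cannot be seen from the cheapest way to offset a change. With two one-way marginals, a person can be given any feasible value by exchanging attributes with at most two others. The semi-adjacency parameter of [4] is therefore at most 3 in Hamming distance. The attacker's odds are governed instead by the *largest* minimal change, because the attacker may know enough to rule out the small ones.

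## 8. COMPOSITION AND NOISE CALIBRATION

Pufferfish definitions need not compose. For constrained data, linear self-composition was shown in [15] for one histogram. It holds for all the definitions considered here.

**Corollary 8.1.** *Fix a knowledge model and a set of additive pairs.*

*(a) If $\mathfrak M_1$ and $\mathfrak M_2$ use independent randomness and satisfy Pufferfish privacy with parameters $\epsilon_1$ and $\epsilon_2$, then their joint release satisfies it with parameter $\epsilon_1+\epsilon_2$.*

*(b) Adding independent Laplace noise of scale $\sigma$ to each coordinate of a query $\psi:\mathcal I\to\mathbb R^p$ satisfies $\epsilon$-Pufferfish privacy if and only if $\|\psi(D)-\psi(D')\|_1\le\sigma\epsilon$ for all $D\sim D'$.*

*Proof.* By Theorem 5.1 it suffices to compare two fixed neighbors. In (a) the likelihood ratios multiply. In (b) the largest likelihood ratio is $\exp(\|\psi(D)-\psi(D')\|_1/\sigma)$. □

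## 9. CONCLUSIONS

The equivalence between differential privacy and Pufferfish privacy extends from independent records to records correlated by any additive statistics. This gives induced neighbors privacy an exact Bayesian meaning under all count constraints, and it determines how much ordinary differential privacy loses when counts are published.

Two limits remain. As in [15], exact values must have positive prior probability, so we do not treat conditioning on an exact sum of continuously distributed records. Also, when $C_k$ is not a single point, necessity uses attackers who know more about $q_k$ than the public does. For a smaller class of attackers, neighbor privacy is still sufficient but may be stronger than needed.

## APPENDIX

## A. PROOF OF THEOREM 5.1

The proof uses two lemmas. The first compares finite sums.

**Lemma A.1.** *Let $F,G:\mathbb Z^N\to[0,\infty)$ have finite support. Suppose that for every $c\in\mathbb Z^N$ there is a $z\in\mathbb Z^N$ such that*
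$$F(\xi)F(\eta)\le G(\xi+z)G(\eta+z)\qquad\text{whenever }\xi+\eta=c.\tag{3}$$
*Then $\sum_\xi F(\xi)\le\sum_\xi G(\xi)$.*

*Proof.* We use induction on the size of the support of $F$. The claim is clear if $F=0$, so assume $F\neq0$.

**Step 1: Pass to smaller supports.** For $h\in\mathbb Z^N\setminus\{0\}$ put
$$F_h(\xi)=F(\xi)F(\xi+h),\qquad G_h(\xi)=G(\xi)G(\xi+h).$$
The support of $F_h$ is a proper subset of the support of $F$, since it omits any point of that support whose inner product with $h$ is largest.

The pair $(F_h,G_h)$ satisfies the hypothesis. Given $c$, take the vector $z$ that works for $(F,G)$ and $c+h$. If $\xi+\eta=c$, then both $(\xi,\eta+h)$ and $(\xi+h,\eta)$ sum to $c+h$. Multiplying these two instances of (3) gives
$$F_h(\xi)F_h(\eta)\le G_h(\xi+z)G_h(\eta+z).$$
The hypothesis is also preserved by taking powers. By induction, $\sum_\xi F_h(\xi)^p\le\sum_\xi G_h(\xi)^p$ for every positive integer $p$.

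Write $A_p=\sum_\xi F(\xi)^p$ and $B_p=\sum_\xi G(\xi)^p$. Summing over all $h\ne0$ yields
$$A_p^2-A_{2p}\le B_p^2-B_{2p}.\tag{4}$$

**Step 2: Iterate.** Let $r_p=B_p/A_p$. If $r_p\le1$, then (4) and $A_p^2\ge A_{2p}$ give
$$A_{2p}(1-r_{2p})\ge A_p^2(1-r_p^2)\ge A_{2p}(1-r_p^2),$$
so $r_{2p}\le r_p^2$.

Suppose that $r_1<1$. Then $r_p\le r_1^p$ whenever $p$ is a power of two. Taking $p$-th roots and letting $p\to\infty$, we get $\max G\le r_1\max F<\max F$. But (3), with $\xi=\eta$ a maximizer of $F$, shows that $\max F\le\max G$. Hence $r_1\ge1$. □

The second lemma turns an inequality on neighbors into an inequality of conditional expectations.

**Lemma A.2.** *Let $\theta\in\mathbb D_{\mathcal Q}$, and let $(s,s')$ be an additive pair whose statements have positive probability under $\theta$. Let $u,v:\mathcal I\to[0,\infty)$ be bounded, with $u(D)\le v(D')$ whenever $D,D'$ are neighbors for $(s,s')$. Then*
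$$\mathbb E[u(\mathfrak{Data})\mid s,\theta]\le\mathbb E[v(\mathfrak{Data})\mid s',\theta].$$

*Proof.* Let $s$ and $s'$ be the statements $q_0=a$ and $q_0=b$, and set $[\alpha,\beta]_0=\{\alpha,\beta\}$. With the notation of (2), put $w(D)=\prod_{k=1}^m\lambda_k(q_k(D))$ and $\nu=f_1\otimes\dots\otimes f_N$. Define
$$\Phi_1=wu\,\mathbf 1_s,\qquad\Phi_2=w\,\mathbf 1_{s'},\qquad\Phi_3=wv\,\mathbf 1_{s'},\qquad\Phi_4=w\,\mathbf 1_s.$$
After clearing denominators, the claim becomes
$$\int\Phi_1\,d\nu\int\Phi_2\,d\nu\le\int\Phi_3\,d\nu\int\Phi_4\,d\nu.\tag{5}$$

**Step 1: Reduce to a finite inequality.** Given $X,Y\in\mathcal I$ and $\xi\in\{0,1\}^N$, let $D^\xi$ have entry $X_j$ where $\xi_j=0$ and entry $Y_j$ where $\xi_j=1$. Write $\bar\xi=\mathbf 1-\xi$, where $\mathbf 1$ is the all-ones vector. Set
$$F(\xi)=\Phi_1(D^\xi)\,\Phi_2(D^{\bar\xi}),\qquad G(\xi)=\Phi_3(D^\xi)\,\Phi_4(D^{\bar\xi}),$$
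and extend $F$ and $G$ by zero to $\mathbb Z^N$.

If $X$ and $Y$ are independent samples from $\nu$, then so are $D^\xi$ and $D^{\bar\xi}$, for each $\xi$. The expectations of $\sum F$ and $\sum G$ are therefore $2^N$ times the two sides of (5). It suffices to prove $\sum F\le\sum G$ for every fixed $X$ and $Y$.

Fix $X$ and $Y$. By additivity there are linear maps $\ell_0,\dots,\ell_m$ on $\mathbb Z^N$ with
$$q_k(D^\xi)=q_k(X)+\ell_k(\xi)\qquad\text{for }\xi\in\{0,1\}^N.$$

**Step 2: Choose minimal moves.** For $y,d\in\mathbb Z^N$, write $y\sqsubseteq d$ if
$$y_j\in\{0,d_j\}\ \text{ for all }j,\qquad\ell_k(y)\in[0,\ell_k(d)]_k\ \text{ for }k=0,\dots,m.$$
For either kind of bracket, $\gamma\in[0,\beta]_k$ implies $[0,\gamma]_k\subseteq[0,\beta]_k$ and $\beta-\gamma\in[0,\beta]_k$. Hence $\sqsubseteq$ is transitive, and $y\sqsubseteq d$ implies $d-y\sqsubseteq d$.

For each $d$ with $\ell_0(d)=b-a$, choose $z=z(d)$ with as few nonzero coordinates as possible, subject to $z\sqsubseteq d$ and $\ell_0(z)=b-a$. The vector $d$ itself is a candidate. We claim that
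$$y\sqsubseteq z\quad\Longrightarrow\quad y=0\ \text{ or }\ y=z.\tag{6}$$
Indeed, $\ell_0(y)\in\{0,b-a\}$, so one of $y$ and $z-y$ is also a candidate. It is obtained from $z$ by setting some coordinates to zero, so by minimality it equals $z$.

**Step 3: Analyze one move.** Suppose that $\xi$ and $\xi+d$ lie in $\{0,1\}^N$ and that $\Phi_1(D^\xi)\Phi_2(D^{\xi+d})>0$. Then $\ell_0(d)=b-a$. With $z=z(d)$, we show that
$$\Phi_1(D^\xi)\,\Phi_2(D^{\xi+d})\le\Phi_3(D^{\xi+z})\,\Phi_4(D^{\xi+d-z}).\tag{7}$$

Since $z_j\in\{0,d_j\}$, both $\xi+z$ and $\xi+d-z$ lie in $\{0,1\}^N$. Since $\ell_0(z)=b-a$, the database $D^{\xi+z}$ satisfies $s'$ and $D^{\xi+d-z}$ satisfies $s$.

For $k\ge1$ and $\gamma\in[0,\beta-\alpha]_k$ we have
$$\lambda_k(\alpha)\lambda_k(\beta)\le\lambda_k(\alpha+\gamma)\lambda_k(\beta-\gamma).$$
For a convex statistic this follows from log-concavity, and for an unrestricted one it is an equality. Take $\alpha=q_k(D^\xi)$, $\beta=q_k(D^{\xi+d})$ and $\gamma=\ell_k(z)$, and multiply over $k$:
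$$0<w(D^\xi)\,w(D^{\xi+d})\le w(D^{\xi+z})\,w(D^{\xi+d-z}).\tag{8}$$
In particular, $D^\xi$ and $D^{\xi+z}$ belong to $\mathcal I_{\mathcal Q}$.

Now let $E$ lie between these two databases and satisfy $s$ or $s'$. Then $E=D^{\xi+y}$ for some $y$ with $y_j\in\{0,z_j\}$. The conditions on $q_0(E),\dots,q_m(E)$ say that $y\sqsubseteq z$. By (6), $E$ is one of the two databases.

Thus $D^\xi$ and $D^{\xi+z}$ are neighbors for $(s,s')$, and so $u(D^\xi)\le v(D^{\xi+z})$. Together with (8), this proves (7).

**Step 4: Verify (3).** Fix $c$ and put $d=\mathbf 1-c$. If $\xi+\eta=c$, then $\bar\eta=\xi+d$ and $\bar\xi=\eta+d$. Whenever $F(\xi)F(\eta)>0$, we can regroup its factors as
$$F(\xi)F(\eta)=\big[\Phi_1(D^\xi)\Phi_2(D^{\xi+d})\big]\big[\Phi_1(D^\eta)\Phi_2(D^{\eta+d})\big].$$
Such a positive product requires $\ell_0(d)=b-a$. If that equality fails, (3) holds with any $z$.

Otherwise take $z=z(d)$, which depends only on $c$, and apply (7) to each bracket. Because $\xi+d-z=\overline{\eta+z}$ and $\eta+d-z=\overline{\xi+z}$, the resulting product is $G(\xi+z)G(\eta+z)$. So (3) holds, and Lemma A.1 gives $\sum F\le\sum G$. □

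**Theorem A.1 (Theorem 5.1 restated).** *For any knowledge model and any set of additive pairs, $(\epsilon,\delta)$-Pufferfish$(\mathbb S_{\rm pairs},\mathbb D_{\mathcal Q})$ is equivalent to $(\epsilon,\delta)$-neighbor privacy.*

*Proof.* **Case 1: Pufferfish privacy implies neighbor privacy.** Let $D,D'$ be neighbors for $(s,s')$. Let $f_j$ be uniform on $\{D_j,D'_j\}$, and let $\lambda_k$ be the indicator of $[q_k(D),q_k(D')]_k$. This set lies in $C_k$, and its indicator is log-concave when $q_k$ is marked convex.

The resulting $\theta\in\mathbb D_{\mathcal Q}$ is uniform on the databases between $D$ and $D'$. Conditioned on $s$ it is concentrated on $D$, and conditioned on $s'$ it is concentrated on $D'$. Inequality (1) and its reverse are therefore the two neighbor inequalities for $D$ and $D'$.

**Case 2: Neighbor privacy implies Pufferfish privacy.** Fix $O$, and apply Lemma A.2 with $u(D)=P(\mathfrak M(D)\in O)$ and $v=e^\epsilon u+\delta$. This gives (1). The pair $(s',s)$ is also additive and has the same neighbors in the opposite order, so the reverse inequality follows in the same way. □

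## B. PROOF OF THEOREM 5.2

We use the supply–demand theorem [7]. It states that distributions $\mu,\mu'$ on finite sets have a coupling supported on a given relation if and only if $\mu(U)\le\mu'(\Gamma(U))$ for every set $U$. Here $\Gamma(U)$ is the set of points related to some point of $U$.

**Theorem B.1 (Theorem 5.2 restated).** *Let $\mathcal T$ be finite and $\epsilon>0$. A distribution $\theta$ on $\mathcal I_{\mathcal Q}$ can be added to $\mathbb D_{\mathcal Q}$ without changing $\epsilon$-Pufferfish privacy if and only if, for each pair on which they are defined, its two conditional laws have a coupling supported on $\sim$.*

*Proof.* By Theorem 5.1, adding $\theta$ changes nothing exactly when every algorithm with $\epsilon$-neighbor privacy satisfies the Pufferfish inequalities for $\theta$. If the couplings exist, this follows by averaging the neighbor inequalities over them.

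Suppose instead that no coupling exists for some $(s,s')$. Let $S$ and $S'$ be the sets of databases in $\mathcal I_{\mathcal Q}$ that satisfy $s$ and $s'$. There is a set $U\subseteq S$ with $\theta(U\mid s)>\theta(W\mid s')$, where $W$ consists of the members of $S'$ that have a neighbor in $U$. Define
$$\pi(D)=\begin{cases}e^{\epsilon}&\text{if }D\in U,\\ e^{-\epsilon}&\text{if }D\in S'\setminus W,\\ 1&\text{otherwise.}\end{cases}$$
Let $\mathfrak M(D)$ output 1 with probability $e^{-\epsilon}(1-e^{-\epsilon})\pi(D)$, and output 0 otherwise.

The probability of output 0 always lies in $[e^{-\epsilon},1]$. The probabilities of output 1 differ by a factor greater than $e^\epsilon$ only between $U$ and $S'\setminus W$, and no such databases are neighbors. Hence $\mathfrak M$ satisfies $\epsilon$-neighbor privacy. However,
$$\mathbb E[\pi\mid s,\theta]=1+(e^\epsilon-1)\,\theta(U\mid s)>1+(e^\epsilon-1)\,\theta(W\mid s')=e^\epsilon\,\mathbb E[\pi\mid s',\theta],$$
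so output 1 violates (1). □

## C. PROOFS OF THEOREMS 7.1 AND 7.2

**Theorem C.1 (Theorem 7.1 restated).** *The smallest Pufferfish parameter valid for all $\epsilon$-differentially private algorithms is $\kappa\epsilon$.*

*Proof.* Neighbors are joined by at most $\kappa$ insertions and deletions. Thus $\epsilon$-differential privacy implies $\kappa\epsilon$-neighbor privacy, and Theorem 5.1 gives the upper bound.

For the lower bound, take $D\sim D'$ with $\rho(D,D')=\kappa$. On input $E$, release $\rho(D,E)$ plus Laplace noise of scale $1/\epsilon$. This is $\epsilon$-differentially private by the triangle inequality. The output is negative with probability $\frac12$ on $D$ and $\frac12e^{-\kappa\epsilon}$ on $D'$. By Theorem 5.1, no parameter below $\kappa\epsilon$ is valid. □

**Theorem C.2 (Theorem 7.2 restated).** *For full-domain pairs:*

*(a) $m$ exact or convex counts give $\kappa\le2\cdot3^m(m+1)m^{m/2}$, and exact counts can give $\kappa\ge m^{(1/2-o(1))m}$.*

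*(b) One histogram with $k\ge2$ bins gives $\kappa\le2k$, with equality if all bins are occupied.*

*(c) Two histograms with at most $3L$ bins each can give $\kappa\ge6(2^L-1)$.*

*Proof.* **Part (a), upper bound.** Let $D\sim D'$, and let $J$ be the set of individuals on which they differ. Changing the entry of $j\in J$ alters the counts by a vector $v_j\in\{-1,0,1\}^m$. Put $\Delta=\sum_{j\in J}v_j$. For each $k$, append to the list $(v_j)_{j\in J}$ exactly $|\Delta_k|$ copies of $-\operatorname{sgn}(\Delta_k)$ times the $k$-th unit vector. The extended list sums to zero.

No proper nonempty sublist sums to zero. To see this, let a zero-sum sublist use the individuals $J'$. The $k$-th coordinate of $\sum_{j\in J'}v_j$ then lies between $0$ and $\Delta_k$, so changing only $J'$ gives a database between $D$ and $D'$. Hence $J'=\emptyset$ or $J'=J$. The sublist must then use none or all of the appended vectors, respectively.

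Let $V$ be the matrix whose columns are all $3^m$ vectors in $\{-1,0,1\}^m$, and let $n$ record their multiplicities in the list. We have shown that $n$ is a coordinatewise minimal nonzero integer point of the cone $\{x\ge0:Vx=0\}$.

An extreme ray of this cone is supported on a minimal dependent set of columns, which has at most $m+1$ members. By Cramer's rule and Hadamard's inequality, the ray has an integer generator with entries at most $m^{m/2}$. By Carathéodory's theorem, $n$ is a nonnegative combination of at most $3^m$ such generators.

If some coefficient is at least 1, minimality forces $n$ to equal that generator. Otherwise all coefficients are below 1. In both cases
$$|J|\le\|n\|_1\le3^m(m+1)m^{m/2}.$$
Finally, $\rho(D,D')\le2|J|$.

**Part (a), lower bound.** Alon and Vu [2] proved that there are invertible $m\times m$ matrices $B$ with entries in $\{0,1\}$ whose inverse has an entry of absolute value $\chi\ge m^{(1/2-o(1))m}$. Let $\mathbf e$ be the unit vector for which $B^{-1}\mathbf e$ contains this entry. The integer kernel of $[B\ \ \mathbf e]$ is generated by one vector $c$. It is a nonzero integer multiple of $(B^{-1}\mathbf e,-1)$, so $\|c\|_1\ge\chi$.

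Take $\mathcal T=\{0,1\}^m$, and let $q_k$ count the records whose $k$-th bit is 1. For each column $r$ of $[B\ \ \mathbf e]$, introduce $|c_r|$ individuals whose tuple is that column. Make them present only in $D'$ if $c_r>0$, and only in $D$ if $c_r<0$. The two databases have the same counts, which we publish.

A database between them corresponds to an integer kernel vector whose $r$-th coordinate lies between $0$ and $c_r$ for every $r$. That vector must be $0$ or $c$. Hence $D\sim D'$ and $\kappa\ge\rho(D,D')=\|c\|_1\ge\chi$.

**Part (b).** Given $D\sim D'$, form a directed multigraph whose vertices are the $k$ bins and $\bot$. For each individual $j$ with $D_j\ne D'_j$, draw an arc from the vertex of $D_j$ to the vertex of $D'_j$. In-degree equals out-degree at every bin, and hence also at $\bot$. The graph therefore contains a simple directed cycle, possibly a loop.

Making only the changes on this cycle preserves the histogram, so the cycle contains every arc. The distance $\rho(D,D')$ is the number of arc endpoints at bins, which is at most $2k$. If all bins are occupied, pick one individual from each and rotate their values. This gives neighbors at distance $2k$.

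**Part (c).** Each tuple has two attributes. The first takes values $(l,r)$ with $1\le l\le L$ and $r\in\{0,1,2\}$. The second takes values $(l,r)$ with $1\le l<L$ and $r\in\{0,1\}$. For each $l\le L$ there are three groups $U_l,V_l,W_l$ of $2^{l-1}$ individuals each. Define $D$ and $D'$ by the following changes.

- The first attribute goes from $(l,0)$ to $(l,1)$ in $U_l$, from $(l,1)$ to $(l,2)$ in $V_l$, and from $(l,2)$ to $(l,0)$ in $W_l$.
- For $l<L$, the second attribute goes from $(l,0)$ to $(l,1)$ in $U_l$ and $V_l$, and from $(l,1)$ to $(l,0)$ in $W_{l+1}$. It stays equal to $(1,0)$ in $U_L$, $V_L$ and $W_1$.

Publish the histogram of each attribute in $D$. Suppose we make these changes for $u_l$, $v_l$ and $w_l$ members of the three groups. The first histogram is preserved exactly when $u_l=v_l=w_l$ for all $l$. The second is preserved exactly when $u_l+v_l=w_{l+1}$ for all $l<L$.

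Together these conditions say that $u_l=v_l=w_l=2^{l-1}w_1$. Since $w_1\in\{0,1\}$, both histograms are preserved exactly when nobody changes or everybody does. Thus $D\sim D'$. All $3(2^L-1)$ individuals change value, so $\rho(D,D')=6(2^L-1)$. □
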